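# Which Sensors Admit Short Knowledge States: A Dichotomy for STRIPS Planning with Sensing and Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider STRIPS planning over a finite domain in which an action may also make a fluent unknown (*forgetting*). The agent can sense single fluents and can use a fixed finite library of further noise-free sensors. We prove a dichotomy for all such libraries. If the relations that describe the sensor readings are preserved by a common *edge operation*, then knowledge has an exact representation of polynomial size. It can be updated in polynomial time and supports a sound and complete regression, and plan existence is EXPTIME-complete. Otherwise plan existence is 2-EXPTIME-complete, and some solvable problems with $n$ fluents need plans with $2^{\Omega(n)}$ bits of memory. The dichotomy extends to libraries with conditional and nondeterministic effects when some sensor reading expresses equality. It also extends to all binary libraries with deterministic conditional effects. For these binary libraries we further show that, without forgetting, plan existence is PSPACE-, NEXPTIME- or EXPSPACE-complete, depending on the effects alone.

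## 1. Introduction and Motivation

### 1.1 Introduction and Motivation

A planner that works with incomplete information must record what the agent knows. The exact record is a *belief state*, the set of world states that the agent considers possible. With $n$ fluents there are doubly exponentially many belief states. The 0-approximation of Son and Baral [2001] records only whether each fluent is true, false or unknown, which leaves $3^n$ states.

Tuan, Baral and Son [2004] defined a regression over such partial states for STRIPS actions and sensing actions. They proved it sound and complete with respect to the approximation. They accepted the loss of some plans in return for a singly exponential state space, and listed non-binary fluents, conditional effects and nondeterministic actions as future work.

Three values cannot express what is learned from a sensor that reports on several fluents at once, for instance that one of three roads is blocked. Richer states, made of short clauses or linear equations, work for some sensors. This raises the question behind the approximation: *for which sensors and effects is there any notion of state that has polynomial length and loses no plans?*

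We answer this question for every finite library of noise-free sensors over a finite domain. The other actions are STRIPS actions, the sensing of single fluents, and forgetting. The answer depends on one decidable property of the library.

| | The library has an edge polymorphism | It has none |
|---|---|---|
| Memory that plans need in the worst case | $n^{O(1)}$ bits | $2^{\Omega(n)}$ bits |
| Plan existence | EXPTIME-complete | 2-EXPTIME-complete |

In the first case, partial observability leaves planning in the same complexity class as full observability. In the second it is as hard as in an unrestricted action language. No library lies in between. Since EXPTIME $\ne$ 2-EXPTIME, the separation is unconditional.

The contributions of this paper are:

- the dichotomy above, together with its extension to arbitrary effects when equality is a sensor reading, and to deterministic effects on binary fluents (Theorem 3.11);
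- for libraries with an edge polymorphism, an exact progression in polynomial time and a regression that is complete for the full semantics (Proposition 3.2 and Theorem 3.4); and
- a classification of all binary libraries with deterministic effects when forgetting is not allowed (Theorem 4.1).

### 1.2 Related Work

Plan existence is PSPACE-complete for STRIPS [Bylander 1994]. With nondeterministic actions it is EXPTIME-complete under full observability [Littman 1997], EXPSPACE-complete without observations [Haslum and Jonsson 1999], and 2-EXPTIME-complete under partial observability [Rintanen 2004]. Rintanen's lower bound uses unrestricted conditional effects to maintain a hidden, watched tape cell. We keep the idea of a hidden address, but our reduction needs no conditional effects and works for every sensor library without an edge polymorphism. Baral, Kreinovich and Trejo [2000] study plans of polynomial length.

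Several sufficient conditions for compact or complete reasoning are known. They include conditions for logical filtering [Amir and Russell 2003], completeness conditions for the 0-approximation [Son and Tu 2006], and bounds on width [Palacios and Geffner 2009; Bonet and Geffner 2014]. Width limits how many fluents interact in one problem. Our condition places no limit on this, and for the libraries above it is also necessary. We know of no earlier classification of planning by its sensors.

Edge operations come from constraint satisfaction [Berman et al. 2010; Idziak et al. 2010], and our upper bound is a direct application of that theory. Our lower bound relies on theorems of Day [1969] and Barto [2018]. The failure of Day's identities has been used before, to prove that conjunctive queries are hard to compare and to learn [Bova, Chen and Valeriote 2013; Chen and Valeriote 2019]. The chain in our Proposition 3.10 is a variant of the "pentagon" constructions in that work; see also [Opršal 2018]. Writing the table of an operation as a set of constrained variables is the indicator construction of Jeavons, Cohen and Gyssens [1997].

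## 2. Background: Sensor Libraries for a STRIPS-like Language

### 2.1 Action and Plan Representation

Fluents take values in a fixed finite set $D\supseteq\{0,1\}$. A *state* gives a value to every fluent. A *literal* has the form $x=c$ with $c\in D$.

**Definition 2.1 (Library).**

- A *sensor* is a function $\sigma$ from $D^r$ to a finite set of readings. Its *level sets* are the relations $\sigma^{-1}(o)$. The *plain sensor* is the identity on $D$.
- An *effect type* is a relation $E\subseteq D^r\times D^l$ that relates every input tuple to at least one output tuple. It is *functional* if the output is always unique.
- A *library* $L$ is a finite set of sensors and effect types. We write $\Gamma_L$ for the set of its level sets and effect types.

An *$L$-problem* is a tuple $P=\langle A,O,I,G\rangle$. Here $A$ is a set of $n$ fluents, $O$ is a set of actions, and $I$ and $G$ are consistent sets of literals. Every action has a set of literals as its precondition, and is of one of two kinds.

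- A *non-sensing action* assigns constants to some fluents. In addition it may do one of two things to other fluents. It may *forget* a fluent, which then takes an arbitrary value. Or it may perform $\bar y:=E(\bar x)$ with $E\in L$, which gives the distinct fluents $\bar y$ any values that $E$ relates to the old values of $\bar x$. The agent observes nothing.
- A *sensing action* reports $\sigma(\bar x)$, where $\sigma$ is plain or belongs to $L$. It does not change the state.

A tuple $\bar x$ may repeat fluents. The language of Tuan, Baral and Son [2004] is the case $D=\{0,1\}$ and $L=\emptyset$ without forgetting, except that we sense fluents one at a time.

**Definition 2.2 (Conditional Plan).** A *plan* is a finite directed graph with a start node. Each node is a stop node or carries an action. A non-sensing node has one successor, and a sensing node has one for each reading. The plan is a *solution* if every execution from every state satisfying $I$ respects all preconditions, is finite, and stops in a state satisfying $G$.

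Plans may share subplans and contain loops. Thus an agent with $b$ bits of memory is a plan with at most $2^b$ nodes. We write $\mathrm{PLAN}(L)$ for the problem of deciding whether an $L$-problem has a solution. The library is fixed and is not part of the input.

**Example 1 (Road Reports).** Binary fluents say which roads are blocked. A fluent is forgotten when the condition of its road may have changed. The sensor $\mathit{any}_3$ reports whether any of three roads is blocked. The sensor $\mathit{both}_2$ reports whether two roads are both blocked. The level sets of $\mathit{any}_3$ are $\{000\}$ and its complement. □

### 2.2 Belief States

A *belief* is a nonempty set of states. The initial belief $B_I$ consists of the states that satisfy $I$. An action $a$ is *executable* in $B$ if its precondition holds throughout $B$. In that case $\Phi(a,B)$ is the following set of beliefs.

- If $a$ is non-sensing, its only member is the set of all successors of states in $B$.
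- If $a$ is sensing, its members are the nonempty parts into which the readings divide $B$.

The *solvable* beliefs form the least family with two properties. It contains every belief in which $G$ holds. It contains $B$ whenever it contains all members of $\Phi(a,B)$ for some executable $a$.

By König's lemma, the feasible histories of a solution form a finite tree. Hence $P$ has a solution exactly when $B_I$ is solvable, and then it has one with at most one node per reachable belief. Computing the least family shows that $\mathrm{PLAN}(L)$ is always in 2-EXPTIME.

### 2.3 Polymorphisms

An operation $f:D^j\to D$ *preserves* a relation $R$ if applying $f$ position by position to $j$ tuples of $R$ always gives a tuple of $R$. It is a *polymorphism* of a set $\Gamma$ of relations if it preserves every member. By a polymorphism of $L$ we mean one of $\Gamma_L$. An operation is *idempotent* if $f(x,\dots,x)=x$.

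**Definition 2.3 (Edge Operation).** Let $k\ge2$. An operation $e:D^{k+1}\to D$ is a *$k$-edge operation* if, for all $x,y\in D$,

$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$

and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later.

Edge operations are idempotent. One example is $x_1\oplus x_2\oplus x_3$. Any majority operation becomes one when a dummy first argument is added.

We use two published results.

**Fact 2.4** [Berman et al. 2010; Idziak et al. 2010]. *Let $e$ be a $k$-edge operation. There are operations $\tau$ and $\pi$, composed from $e$, with $\pi(x,y,y)=x$ and $\pi(x,x,y)=\tau(x,y)$, for which the following holds.*

*Call $(i,u,v)$ a fork of a subset of $D^n$ if $\tau(u,v)=v$ and two of its tuples agree before position $i$ and have $u$ and $v$ at position $i$. Let $R\subseteq D^n$ be preserved by $e$. A representation of $R$ is a subset of $R$ with the same forks and the same projections to all sets of fewer than $k$ positions. Call it compact if it is minimal under inclusion. Then:*

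1. *$R$ is the closure under $e$ of each of its representations.*
2. *From a compact representation of $R$, a position $i$ and a value $c$, one can compute a compact representation of $\{t\in R:t_i=c\}$ in polynomial time.*

A compact representation has $O(n^{k-1})$ tuples, and so takes $O(n^k)$ bits.

**Fact 2.5** [Day 1969; Barto 2018; Berman et al. 2010]. *Let $\Gamma$ be a finite set of relations on $D$. Suppose it has 4-ary polymorphisms $g_0,\dots,g_N$ such that $g_0$ is the first projection, $g_N$ is the last projection, and*

$$
\begin{aligned}
g_j(x,y,y,x)&=x&&\text{for all }j,\\
g_j(x,x,y,y)&=g_{j+1}(x,x,y,y)&&\text{for even }j<N,\\
g_j(x,y,y,z)&=g_{j+1}(x,y,y,z)&&\text{for odd }j<N.
\end{aligned}
$$

*Then $\Gamma$ has an edge polymorphism.*

Day showed that these identities characterize congruence modularity. Barto showed that, for finite $\Gamma$, modularity implies having few subpowers. Berman et al. showed that this is equivalent to having an edge polymorphism. The property is decidable [Barto 2018].

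## 3. Knowledge States and Their Relation with Polymorphisms

We first show that an edge polymorphism yields short exact states. We then show how the absence of one lets a planning problem store exponentially many bits in the agent's knowledge.

### 3.1 Compactness Result

In this subsection $L$ is any library with a $k$-edge polymorphism $e$. An *$e$-state* is a belief that is preserved by $e$. By Fact 2.4 there are $2^{O(n^k)}$ of them.

**Lemma 3.1 (Closure).** *$B_I$ is an $e$-state. If $a$ is executable in an $e$-state $\delta$, then every member of $\Phi(a,\delta)$ is an $e$-state.*

**Proof:** In Appendix.

**Proposition 3.2 (Exact Progression).** *Let $e$-states be given by compact representations. In polynomial time one can compute $B_I$, decide whether $a$ is executable in $\delta$, compute $\Phi(a,\delta)$, and decide whether $\delta\subseteq\delta'$.*

**Proof:** In Appendix.

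Intuitively, $e$-states can take the place of three-valued states. They have polynomial length however long the execution runs, and they lose no information.

**Definition 3.3 (Regression).** An $e$-state $\delta$ *regresses from* a set $\Delta$ of $e$-states *through* $a$ if $a$ is executable in $\delta$ and every member of $\Phi(a,\delta)$ is contained in a member of $\Delta$. Let $\Delta^*$ be the least set of $e$-states that contains the set of all goal states and is closed under regression.

This regression is a relation, so one step may have several results. Each step can be checked in polynomial time by Proposition 3.2.

**Theorem 3.4 (Soundness and Completeness of Regression).** *Let $L$ have a $k$-edge polymorphism. An $L$-problem has a solution if and only if $B_I$ is contained in a member of $\Delta^*$. It then has a solution with $2^{O(n^k)}$ nodes. Moreover, $\mathrm{PLAN}(L)$ is in EXPTIME.*

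**Proof:** In Appendix.

### 3.2 Hardness Result

It is easier to describe our reductions as games between the agent and an adversary.

**Definition 3.5 (Protocol).** A *protocol* is a program with finitely many locations, a working memory of bits that are initially 0, and a set $H$ of *hidden fluents*. A play maintains a set $B\subseteq D^H$, which is initially $D^H$. The instructions are as follows.

- An ordinary instruction tests or sets a bit, or lets the agent choose the next location.
- **do** assigns a constant to a hidden fluent, forgets one, or applies an effect type to hidden fluents. $B$ is replaced by its set of successors.
- **read** $x$ lets the adversary choose a value that $x$ has in some member of $B$. Then $B$ is restricted to that value, and the program branches on it.
- **assume** $\bar x\in R$, where $R$ is a level set of the plain sensor or of a sensor in $L$, removes the members of $B$ that violate the condition. If none remains, the agent wins.
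- **win** and **lose** end the play with that result for the agent.

The agent loses every infinite play.

**Lemma 3.6 (Compilation).** *From a protocol with $\ell$ locations and $s$ bits one can build, in polynomial time, an $L$-problem with $|H|+s+O(\log\ell)$ fluents that has a solution exactly when the agent has a winning strategy. The problem uses forgetting only if the protocol does.*

**Proof:** In Appendix.

**Definition 3.7 (Clause Tests).** A *test* for $\bar x\in R$ is a sequence of **do** and **assume** instructions that writes only to a set $Z$ of scratch fluents, disjoint from $\bar x$. For every $B$, it must replace the projection of $B$ to $H\setminus Z$ by the part of that projection in which $\bar x\in R$.

A library *has clause tests* if there are distinct tuples $p,q\in D^t$ and relations $C_m\subseteq(D^t)^m$ for $m\ge1$ such that:

1. $C_m$ contains every member of $\{p,q\}^m$ other than $(q,\dots,q)$, and does not contain $(q,\dots,q)$; and
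2. $C_m$, applied to $m$ disjoint blocks of $t$ fluents, has a test with $O(m)$ instructions that can be constructed in time polynomial in $m$.

Intuitively, $C_m$ is the clause "some block differs from $q$". It may behave arbitrarily on blocks other than $p$ and $q$.

**Example 2 (Road Reports, cont'd).** Forget two scratch fluents $c$ and $c'$. With $\mathit{any}_3$ and $\mathit{both}_2$, assume $w_1\vee w_2\vee c$, then $\neg(c\wedge c')$, then $c'\vee w_3\vee w_4$. This is a test for $w_1\vee w_2\vee w_3\vee w_4$. Longer chains give clause tests. □

**Proposition 3.8 (Storage).** *If $L$ has clause tests, then $\mathrm{PLAN}(L)$ is 2-EXPTIME-hard. Also, for every $m$ there is a solvable $L$-problem with $O(m)$ fluents and size $m^{O(1)}$ whose solutions all have at least $2^{2^m}$ nodes.*

**Proof:** In Appendix.

It remains to find clause tests in a library about which we know only that it has no edge polymorphism.

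**Definition 3.9 (Admissible Library).** A library is *admissible* if at least one of the following holds:

- (a) it consists of sensors only;
- (b) the equality relation on $D$ is a level set of one of its sensors;
- (c) $D=\{0,1\}$ and all its effect types are functional.

**Proposition 3.10 (Existence of Clause Tests).** *Every admissible library without an edge polymorphism has clause tests.*

**Proof:** In Appendix.

The test keeps the tables of $m$ operations in hidden fluents and uses the library to check that they are polymorphisms. The tables are linked so that the input $(q,\dots,q)$ would force Day's identities. Every other input from $\{p,q\}^m$ is satisfied by projections.

**Theorem 3.11 (Dichotomy).** *Let $L$ be an admissible library.*

1. *If $L$ has an edge polymorphism, then $\mathrm{PLAN}(L)$ is EXPTIME-complete, and every solvable $L$-problem has a solution with $2^{n^{O(1)}}$ nodes.*
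2. *Otherwise $\mathrm{PLAN}(L)$ is 2-EXPTIME-complete, and there is an infinite family of solvable $L$-problems of size $n^{O(1)}$ whose solutions need $2^{2^{\Omega(n)}}$ nodes.*

**Proof:** In Appendix.

The second case limits every state-based planner, whether it searches forward or backward. Suppose that a planner stores, with each of its states, one action and pointers to other stored states. Its plans then have no more nodes than it has states. If it is sound and complete for such a library, some of its states must take $2^{\Omega(n)}$ bits.

**Example 3 (Road Reports, cont'd).** By the classification of Post [1941], a finite set of relations on $\{0,1\}$ has an edge polymorphism exactly when one of the following kinds of constraint defines all its members:

- linear equations modulo 2;
- clauses with at most two literals;
- positive clauses, implications $x\to y$ and unit clauses;
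- negative clauses, implications $x\to y$ and unit clauses.

So $\mathit{any}_3$ and $\mathit{both}_2$ each give EXPTIME, while together they give 2-EXPTIME. A single sensor that counts the blocked roads among three also gives 2-EXPTIME.

Now let each road have three traffic levels. A sensor that reports $x<y$, $x=y$ or $x>y$ gives EXPTIME, because the median preserves its level sets. A sensor that reports only whether $x=y$ gives 2-EXPTIME, because the idempotent polymorphisms of $\ne$ on three values are the projections. □

Admissibility cannot simply be dropped. Consider the binary library whose only member is an effect type that has no inputs and outputs any triple with exactly one 1. It has no edge polymorphism. Yet every reachable belief is a product of relations on at most three fluents, so plan existence is in EXPTIME.

## 4. Conditional Planning without Forgetting

We now turn to deterministic domains, where all uncertainty lies in the initial state. Let $D=\{0,1\}$ and let all effect types of $L$ be functional. Let $F_L$ be the set of Boolean functions that give their individual outputs. Write $\mathrm{DPLAN}(L)$ for $\mathrm{PLAN}(L)$ restricted to problems without forgetting.

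A function is *affine* if it is a sum of variables and a constant modulo 2. A *disjunction* is a constant or an OR of variables, and a *conjunction* is a constant or an AND of variables.

**Theorem 4.1 (Deterministic Binary Domains).** *Let $L$ be a binary library with functional effect types. Whatever its sensors are, $\mathrm{DPLAN}(L)$ is*

1. *PSPACE-complete if all functions in $F_L$ are affine;*
2. *NEXPTIME-complete if they are not all affine, but are all disjunctions or all conjunctions;*
3. *EXPSPACE-complete otherwise.*

**Proof:** In Appendix.

**Example 4 (Road Reports, cont'd).** Let the library contain only the conditional effect "if $y$ is blocked then $x$ becomes blocked", that is, $x:=x\vee y$. This effect is monotone, so three-valued states are exact as long as nothing is sensed. With plain sensing, plan existence is NEXPTIME-complete by Theorem 4.1. With forgetting as well, it is 2-EXPTIME-complete by Theorem 3.11. □

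## 5. Conclusion and Future Work

We asked when a planner can have states of polynomial length without giving up plans. For STRIPS with plain sensing, forgetting and an admissible library, this is possible exactly when the library has an edge polymorphism. The same condition separates EXPTIME from 2-EXPTIME. For deterministic binary domains there are three levels of complexity, and the effects alone decide among them.

Libraries that are not admissible remain unclassified, and they need a different criterion. Deterministic domains with non-binary fluents and domains with static causal laws are also open. We have not implemented the regression of Definition 3.3. Choosing well among its possible results is the main step toward a practical planner.

## APPENDIX

### Proof of Lemma 3.1

Since $e$ is idempotent, it preserves every set defined by literals, including $B_I$. A sensing action intersects $\delta$ with a condition $\bar x\in R$ that $e$ preserves.

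For a non-sensing action, take $k+1$ transitions $s_j\to s'_j$ with $s_j\in\delta$. Apply $e$ to obtain $s\in\delta$ and $s'$. Unchanged fluents agree in $s$ and $s'$. Assigned constants are retained by idempotence. If the action performs $\bar y:=E(\bar x)$, then $(s(\bar x),s'(\bar y))\in E$ because $e$ preserves $E$. A forgotten fluent is unconstrained. So $s\to s'$ is a transition. □

### Proof of Proposition 3.2

A *query* to a set $R$ asks whether a given partial assignment extends to a member of $R$. Repeated queries find such a member if there is one. By Fact 2.4(2), a compact representation lets us answer queries in polynomial time.

Conversely, suppose that $e$ preserves $R$ and that we can answer queries to $R$. We build a representation as follows.

- For each assignment to fewer than $k$ positions, include an extension if there is one.
- For each $(i,u,v)$ with $\tau(u,v)=v$, look for any $h\in R$ with $h_i=u$, and then for an extension of $(h_1,\dots,h_{i-1},v)$. If both exist, include them.

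The second step finds every fork. Indeed, if $f,g\in R$ witness the fork $(i,u,v)$, then $\pi(h,f,g)$ belongs to $R$, agrees with $h$ before position $i$, and has $\pi(u,u,v)=v$ at position $i$. Removing unnecessary tuples makes the representation compact.

It therefore suffices to answer queries to $B_I$, which is immediate, and to the members of $\Phi(a,\delta)$. Let $\rho$ be a partial assignment.

For a sensing action with the level set $R$, we query $\delta$ with $\rho$ and $\bar x=\bar u$, once for each $\bar u\in R$.

For a non-sensing action, we check that $\rho$ agrees with the assigned constants. Let $\rho'$ be the restriction of $\rho$ to the unchanged fluents. If the action uses no effect type, we query $\delta$ with $\rho'$. If it performs $\bar y:=E(\bar x)$, we query $\delta$ with $\rho'$ and $\bar x=\bar u$, once for each $(\bar u,\bar v)\in E$ such that $\bar y=\bar v$ agrees with $\rho$.

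In each case the answer is positive exactly when one of these queries succeeds. Inconsistent queries fail, and the number of queries is bounded by a constant.

Finally, a literal holds in $\delta$ exactly when it holds in the representation. By Fact 2.4(1), $\delta\subseteq\delta'$ exactly when each tuple in the representation of $\delta$ belongs to $\delta'$. □

### Proof of Theorem 3.4

*Soundness.* We show by induction that each $\delta\in\Delta^*$ has a plan that succeeds from all its states. For the set of goal states, use a stop node. If $\delta$ regresses through $a$, create a node that carries $a$. For each member of $\Phi(a,\delta)$, direct the corresponding edge to the node of an earlier $e$-state that contains it. Edges for impossible readings are arbitrary. This uses one node per member of $\Delta^*$, hence $2^{O(n^k)}$ nodes.

*Completeness.* We show by induction on solvability that each solvable $e$-state $B$ is contained in a member of $\Delta^*$. This is clear if $G$ holds in $B$. Otherwise some executable $a$ leads only to beliefs that were found solvable earlier. They are $e$-states by Lemma 3.1, so they are contained in members of $\Delta^*$. Hence $B\in\Delta^*$. Now apply this to $B_I$.

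We can list all $e$-states by closing all sets of $O(n^{k-1})$ states under $e$. So $\Delta^*$ can be computed in time $2^{O(n^k)}|P|^{O(1)}$. □

### Proof of Lemma 3.6

Control fluents hold the working memory and, in binary, the location. The set $I$ fixes their initial values and says nothing about $H$. The goal is the location **win**. Every action requires a particular location. Control fluents change only by the assignment of constants, so their values are always known.

Ordinary instructions and **do** instructions become non-sensing actions that also update the location. No action is available at **lose**. The remaining instructions are compiled as follows.

- For **read** $x$, there is a plain sensing action on $x$. For each value $c$, there is an action with precondition $x=c$ that moves to the corresponding location.
- For **assume** $\bar x\in R$ with $R=\sigma^{-1}(o)$, there is a sensing action $\sigma(\bar x)$ and an action that moves to the next location. There is also an action that starts an *appeal*. The appeal reads the fluents of $\bar x$. It ends in **win** if their values lie outside $R$, and in **lose** otherwise.

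Each appeal adds a constant number of locations.

Suppose that the agent has a winning strategy. Its tree of plays is finite by König's lemma. The plan follows this tree and senses at every **read** and **assume**. At an **assume** it moves on if the reading is $o$. Otherwise it appeals, and the appeal succeeds. Outside appeals, the belief of the plan on $H$ equals the set $B$ of the play. So the plan is a solution.

Conversely, let a solution be given. The agent runs it alongside the play and copies its choices. On arrival at a **read**, the adversary chooses a value, and any sensing by the plan at that location is answered with this value. On arrival at an **assume**, $B$ is restricted. If it becomes empty, the agent has won. Otherwise any sensing by the plan at that location is answered with $o$.

By induction, the belief of the plan on $H$ contains the nonempty set $B$. So the simulated history is feasible. At a **read**, the plan can leave only along the chosen value, because its precondition must hold throughout its belief. At an **assume**, it cannot appeal, because its belief contains a state with $\bar x\in R$, from which the appeal fails. Thus the plan and the play visit the same locations. Every feasible history of a solution leads to the goal, so the agent wins. □

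### Proof of Proposition 3.8

*Banks.* A *bank* of width $m$ consists of $2m$ disjoint blocks $b_{i,v}$ of $t$ hidden fluents, where $1\le i\le m$ and $v\in\{0,1\}$. For an *address* $\alpha\in\{0,1\}^m$, let $\langle\alpha\rangle$ be the valuation of the bank given by

$$b_{i,\alpha_i}=q,\qquad b_{i,1-\alpha_i}=p\qquad(1\le i\le m).$$

We use four routines. The address $\alpha$ is held in working memory.

- *clear* forgets all fluents of a bank. Afterwards no address of that bank counts as marked.
- *mark*$(\alpha)$ runs the test for $C_m$ on $(b_{1,\alpha_1},\dots,b_{m,\alpha_m})$. Afterwards $\alpha$ counts as marked.
- *challenge*$(\alpha)$ reads all fluents of the bank. The agent loses if their valuation is $\langle\alpha\rangle$, and wins otherwise.
- *coin* forgets a separate hidden fluent, reads it, and returns whether it is 0.

Each instruction of the test mentions a bounded number of blocks. So *mark* can select the right instance of the instruction by inspecting a bounded number of bits of $\alpha$. All routines therefore have polynomially many locations.

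Under $\langle\beta\rangle$, the block $b_{i,\alpha_i}$ is $q$ if $\beta_i=\alpha_i$, and $p$ otherwise. Hence *mark*$(\alpha)$ removes $\langle\alpha\rangle$ and retains $\langle\beta\rangle$ for all $\beta\ne\alpha$. A coin gives the adversary a free choice and does not affect the banks. This yields the following invariant, up to the start of a challenge:

> The projection of $B$ to the banks is a product with one factor per bank. The valuation $\langle\alpha\rangle$ lies in the factor of a bank exactly when $\alpha$ is unmarked in that bank.

Our protocols always leave an address unmarked in each bank. So $B$ is never empty, and the agent can force a win in *challenge*$(\alpha)$ exactly when $\alpha$ is marked.

*Hardness.* Alternating exponential space equals 2-EXPTIME [Chandra, Kozen and Stockmeyer 1981]. Fix an alternating machine with exponential space, and an input. Its configurations are words of exponential length over a fixed alphabet of at least two letters. One letter of the word also records the head and the state. We may assume that every nonhalting configuration has successors numbered 0 and 1. Letter $i$ of successor $\mu$ is determined by $\mu$ and the old letters $i-1,i,i+1$, with fixed markers beyond the ends.

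Use two banks of polynomial width whose addresses encode pairs (position, letter). A bank *holds* a configuration $c$ if its marked addresses are exactly the pairs $(i,c_i)$.

The routine *fetch*$(i)$ lets the agent name a letter $\gamma$ and then calls *coin*. On one outcome the play ends with *challenge*$(i,\gamma)$ in the current bank. On the other, *fetch* returns $\gamma$.

The protocol marks the initial configuration in the current bank and then repeats these steps.

1. Fetch all letters to find the state. Win if it is accepting, and lose if it is rejecting.
2. Obtain $\mu$ from the agent if the state is existential, and from *coin* if it is universal.
3. Clear the other bank. For each $i$, fetch the three relevant letters, compute letter $i$ of successor $\mu$, and mark that pair in the other bank.
4. Exchange the roles of the banks.

The working memory and the number of locations are polynomial. Whatever the agent claims, each bank has at most one marked letter per position, so some address is unmarked.

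If the machine accepts, the agent names the true letters and follows an accepting strategy. The current bank then always holds the current configuration. The agent wins every challenge, and a play without a challenge reaches an accepting state.

If the machine does not accept, the adversary challenges the first false claim and no other claim. At universal configurations it picks a successor from which the machine does not accept. A false claim loses, and a play without false claims never reaches an accepting state. Lemma 3.6 now gives 2-EXPTIME-hardness.

*Plan size.* Use one bank with addresses $(i,v)\in\{0,1\}^m\times\{0,1\}$. In the first phase, for each $i$ in turn, the protocol obtains $v_i$ from *coin* and marks $(i,v_i)$. In the second phase it obtains an index $i$ from $m$ coins, lets the agent name a bit $v$, and runs *challenge*$(i,v)$. The agent wins by naming $v_i$. The compiled problem has $O(m)$ fluents and polynomial size.

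Take any solution, and derive a winning strategy from it as in the proof of Lemma 3.6. The later choices of that strategy depend only on the current plan node and on the values read afterwards. For each of the $2^{2^m}$ sequences $(v_i)$, consider the node reached at the end of the first phase.

Suppose that two sequences reach the same node and differ at $i$. Let the adversary produce the index $i$ in both plays, using the same values. The agent names the same bit in both plays, so the adversary can win one of them. This is a contradiction, so all these nodes are distinct. □

### Proof of Proposition 3.10

Let $L$ be admissible and have no edge polymorphism.

*Cases (a) and (b).* Every relation of $\Gamma_L$ has a test. For a level set it is one **assume**. For an effect type $E$ in case (b), perform $\bar y':=E(\bar x)$ on scratch fluents $\bar y'$, and assume $y'_j=y_j$ for each $j$. This tests $(\bar x,\bar y)\in E$.

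Let $K=\{(x,y)\in D^2:x\ne y\}$. A block has one fluent for each member of $K$. Put $q(x,y)=x$ and $p(x,y)=y$. Define $(w_1,\dots,w_m)\in C_m$ to mean that there are idempotent 5-ary polymorphisms $f_1,\dots,f_m$ of $\Gamma_L$ such that, for all $(x,y)\in K$,

$$f_i(x,y,y,y,x)=w_i(x,y)\qquad(1\le i\le m),\tag{1}$$

$$f_i(x,x,y,y,y)=f_{i+1}(x,x,x,y,y)\qquad(1\le i<m),\tag{2}$$

$$f_1(x,x,x,y,y)=x,\qquad f_m(x,x,y,y,y)=y.\tag{3}$$

*Step 1: $C_m$ has a test.* For each $i$ and each $u\in D^5$, a fluent $T_i[u]$ will hold $f_i(u)$. For $(x,y)\in K$, let $T_i[x,y,y,y,x]$ be the fluent $w_i(x,y)$ of the $i$-th block. For $i<m$, let $T_i[x,x,y,y,y]$ and $T_{i+1}[x,x,x,y,y]$ be one scratch fluent. All other entries are separate scratch fluents. These choices do not conflict, because tuples of the three shapes are distinct from each other and from the constant tuples.

Forget these scratch fluents, and then assign the constants required by idempotence and by (3). Next consider each $i$, each $R\in\Gamma_L$, and each matrix with five columns that all belong to $R$. If its rows are $u_1,\dots,u_r$, test

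$$(T_i[u_1],\dots,T_i[u_r])\in R,$$

using further scratch fluents where needed. These tests say exactly that each table is a polymorphism. So a valuation of the blocks survives exactly when it lies in $C_m$. Since $L$ is fixed, there are $O(m)$ instructions.

*Step 2: $C_m$ contains every $w\in\{p,q\}^m$ in which some $w_j=p$.* The five projections are idempotent polymorphisms, with the following values.

| Projection | on $(x,y,y,y,x)$ | on $(x,x,x,y,y)$ | on $(x,x,y,y,y)$ |
|---|---|---|---|
| 1 | $x$ | $x$ | $x$ |
| 2 | $y$ | $x$ | $x$ |
| 3 | $y$ | $x$ | $y$ |
| 4 | $y$ | $y$ | $y$ |
| 5 | $x$ | $y$ | $y$ |

Let $f_j$ be projection 3. For $i<j$, use projection 1 if $w_i=q$ and projection 2 if $w_i=p$. For $i>j$, use projection 5 if $w_i=q$ and projection 4 if $w_i=p$. Then (1)–(3) hold.

*Step 3: $C_m$ does not contain $(q,\dots,q)$.* Suppose it does. Then $f_i(x,y,y,y,x)=x$ for all $i$. By idempotence, this identity, (2) and (3) also hold when $x=y$. Define 4-ary polymorphisms by $g_0=z_1$, $g_{2m+1}=z_4$ and

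$$g_{2i-1}=f_i(z_1,z_2,z_2,z_3,z_4),\qquad g_{2i}=f_i(z_1,z_2,z_3,z_3,z_4).$$

Every $g_j$ maps $(x,y,y,x)$ to $x$. Both $g_{2i-1}$ and $g_{2i}$ map $(x,y,y,z)$ to $f_i(x,y,y,y,z)$. For even $j$, the identity $g_j(x,x,y,y)=g_{j+1}(x,x,y,y)$ is an instance of (2) or (3). By Fact 2.5, $L$ has an edge polymorphism, which is a contradiction.

*Case (c).* Let $F_L$ be as in Section 4. Using scratch fluents, a protocol can evaluate any fixed expression over $F_L$ and the constants. By Post [1941], these expressions define one of seven classes of functions:

- the functions of at most one variable, with or without negation;
- the affine functions;
- the disjunctions, or the conjunctions;
- the monotone functions, or all functions.

If $\vee$ is expressible, compute $z:=w_1\vee\dots\vee w_m$ and assume $z=1$. This gives clause tests with $p=1$ and $q=0$. The case of $\wedge$ is dual. These tests do not use forgetting.

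If the class is that of the affine functions, compute $x\oplus y$ and assume that it is 0. This is a test for equality, and the argument for case (b) applies.

In the two remaining classes, each output of an effect type is a constant, an input or a negated input. If negation is not expressible, every idempotent operation preserves the effect types. The construction above then works with the tests for the level sets alone.

If negation is expressible, we modify Step 1. A block is now the single fluent $w_i(0,1)$, with $q=0$ and $p=1$. Entries $T_i[u]$ whose index starts with 0 are set up as before. Every other entry is a new scratch fluent, computed as the negation of the entry with the complementary index. Only the level sets are tested.

The tables now commute with negation and are idempotent, so they preserve the effect types. Equations (1)–(3) for $(x,y)=(1,0)$ follow from those for $(0,1)$, where we read $w_i(1,0)$ as $\neg w_i(0,1)$. Projections commute with negation, so Step 2 still applies. Step 3 is unchanged. □

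### Proof of Theorem 3.11

For every library, a protocol can simulate an alternating machine with polynomial space in its working memory. The agent makes the existential choices and *coin* makes the universal ones. Alternating polynomial space equals EXPTIME, so $\mathrm{PLAN}(L)$ is EXPTIME-hard by Lemma 3.6. Part 1 now follows from Theorem 3.4. Part 2 follows from Propositions 3.10 and 3.8 and the upper bound in Section 2.2. □

### Proof of Theorem 4.1

*Upper bounds.* Describe a point of an execution by a pair $(S,h)$. Here $S$ is the set of initial states that agree with the readings so far, and $h:\{0,1\}^n\to\{0,1\}^n$ is the composition of the effects so far. The belief is $h(S)$. A non-sensing action changes only $h$, and a sensing action partitions $S$.

Sensing actions that do not split $S$ can be omitted. So $(S,h)$ is solvable exactly when executable non-sensing actions lead to a pair $(S,h')$ at which one of two things holds:

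- the goal holds; or
- an executable sensing action splits $S$ into at least two parts, each of which is solvable with $h'$.

Evaluate this condition recursively, enumerating $h'$ and testing reachability by Savitch's method. The space used is polynomial in $|P|$, the size of a pair and the recursion depth. Pairs have at most exponential size, and the depth is at most $2^n$. This gives EXPSPACE in all cases.

In case 1, $h$ is affine and takes $O(n^2)$ bits. Let $r\ge1$ bound the arity of the sensors. Each level set is the zero set of a polynomial of degree at most $r$ over the two-element field. After composition with $h$, each reading imposes one equation of degree at most $r$ on the initial state. If $S$ shrinks, the new polynomial is not a linear combination of the earlier ones. So the depth is at most $(n+1)^r$. Store $S$ as $I$ together with the list of equations, and check all conditions by enumerating initial states. This gives PSPACE.

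In case 2, each coordinate of $h$ is a disjunction, or each is a conjunction. So there are at most $(2^n+1)^n$ maps $h$. The recursion yields a plan tree with at most $2^n$ leaves, and no map need be repeated between two splits. The tree has $2^{O(n^2)}$ nodes, so it can be guessed and checked in exponential time. This gives NEXPTIME.

*Lower bound in case 1.* The problem contains STRIPS planning [Bylander 1994].

*Lower bound in case 2.* Here $\vee$ or $\wedge$ is expressible. By the proof of Proposition 3.10 there are clause tests without forgetting, so *mark* and *challenge* are available.

We reduce from succinct 3-SAT, which is NEXPTIME-complete [Papadimitriou and Yannakakis 1986]. An instance is a circuit that maps each clause index $j\in\{0,1\}^m$ to the three literals of that clause. Use one bank whose addresses are pairs (variable, value), and $m$ further hidden fluents.

For each variable in turn, the agent chooses a value, and the protocol marks that pair. The protocol then reads the $m$ further fluents, which are still unconstrained, to obtain $j$. The agent chooses a literal of clause $j$, and the play ends with a challenge of that literal.

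The agent's assignment is fixed before anything is read, and the adversary can choose any $j$. By the invariant for banks, the agent has a winning strategy exactly when some assignment satisfies every clause. Lemma 3.6 completes the reduction.

*Lower bound in case 3.* By Post's classification, both $\wedge$ and $\vee$ are expressible. We simulate a deterministic machine with $2^m$ tape cells, using a watched cell as in [Rintanen 2004].

Take hidden fluents $b_{i,0}$ and $b_{i,1}$ for $i\le m$. Compute their disjunction and their conjunction, and assume the values 1 and 0. The surviving valuations correspond to addresses $\beta$, with $b_{i,v}=1$ exactly when $\beta_i=v$. For an address $\alpha$ in working memory, the protocol can compute

$$\mathit{eq}_\alpha=\bigwedge_i b_{i,\alpha_i},\qquad \mathit{ne}_\alpha=\bigvee_i b_{i,1-\alpha_i}.$$

For each tape symbol $\gamma$, take a hidden fluent $c_\gamma$. We maintain that every address remains possible, and that in a state with address $\beta$ we have $c_\gamma=1$ exactly when cell $\beta$ holds $\gamma$. Assigning constants sets up the blank tape.

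To write $\gamma$ at $\alpha$, perform $c_\gamma:=c_\gamma\vee\mathit{eq}_\alpha$, and $c_{\gamma'}:=c_{\gamma'}\wedge\mathit{ne}_\alpha$ for every $\gamma'\ne\gamma$.

To inspect cell $\alpha$, the agent names a symbol $\gamma$. The protocol computes $\mathit{ne}_\alpha\vee c_\gamma$ and reads it, and the agent loses if the value is 0. After a true claim the value is 1 in every state, so no address is removed. After a false claim the adversary can choose 0.

The protocol writes the input and then simulates the machine, keeping the head position and the state in working memory. It ends in **win** on acceptance. The agent has a winning strategy exactly when the machine accepts, and Lemma 3.6 gives EXPSPACE-hardness. □
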